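# The Sparsest Pyramid Match: Bins per Feature versus Matching Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The pyramid match approximates the optimal partial matching between two sets of features in $\{0,\dots,D-1\}^d$ by intersecting sparse histograms. It spends about $\log D$ bins per feature, and its $O(d\log D)$ error factor holds only in expectation. We ask how many bins per feature any histogram representation needs if it must never underestimate the matching cost, and must be within a factor $dA$ both in expectation and with probability $1-\delta$. For $K\log D\le A\le D^{1/20}$ and $d\le\sqrt A$, where $K$ is an absolute constant, we show that the answer is

$$\Theta\left(\frac{\log D}{\log(A/\log D)}+\frac{\min\{\log(1/\delta),\ d\log D\}}{\log A}\right).$$

For fixed $d$ and a fixed number $s$ of bins per feature, the best error factor is $\Theta(D^{1/s})$ in expectation and $\Theta(D^{1/\lceil s/(d+1)\rceil})$ in the worst case. The lower bounds allow bins of any shape, real-valued counts, and nonlinear pooling of features. For the upper bounds we construct a deterministic pyramid whose $O(d\log D)$ guarantee holds for all pairs of sets at once, with $\log D+O(d\log D/\log\log D)$ bins per feature.

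**Keywords:** partial matching, histogram intersection, sparse embedding, soft assignment, lower bounds

## 1. Introduction

Images, shapes and documents are often compared by matching their local features. The pyramid match of Grauman and Darrell (2007) makes this cheap. Each feature votes for one bin in each of about $\log D$ nested grids, and two sets are compared by intersecting their histograms. The comparison visits only the nonzero bins, so their number governs its time and memory.

The resulting cost is never below the optimal partial matching cost. It is at most $O(d\log D)$ times larger in expectation over a random shift of the grids. Once the shift is fixed, however, some two adjacent points lie on opposite sides of a coarse boundary and are charged at least $dD/2$. Grauman and Darrell reduce such effects by combining $T$ shifted pyramids, but the average of $T$ pyramids still charges that pair at least $dD/(2T)$.

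In this work we ask whether fewer bins could give the same accuracy, and how many more are needed to make the guarantee reliable. We call the error factor the *distortion* and write it as $dA$. We prove three results.

- **The general trade-off** (Proposition 9). The formula in the abstract gives the optimal number of bins per feature for every failure probability $\delta\in[0,1]$, when $K\log D\le A\le D^{1/20}$ and $d\le\sqrt A$.
- **The pyramid's own distortion** (Proposition 10). Expected distortion $O(d\log D)$ needs $\Omega(\log D)$ bins. The same order of distortion is achieved in the worst case with $\log D+O(d\log D/\log\log D)$ bins. This is optimal up to a constant factor when $d\le(\log D)^{O(1)}$.
- **Exact exponents** (Proposition 11). For fixed $d$ and $s$, the best distortion with $s$ bins is $\Theta(D^{1/s})$ in expectation and $\Theta(D^{1/\lceil s/(d+1)\rceil})$ in the worst case. The worst-case exponent therefore improves only once in every $d+1$ bins. The same exponent holds for linear $L_1$ embeddings of equal-sized sets, even with negative votes.

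## 2. Related Work

In this section we review histogram approximations to matching and the known limits on their accuracy. Table 1 compares the constructions.

Charikar (2002) and Indyk and Thaper (2003) embedded the matching cost of equal-sized sets into $L_1$ using random hierarchies. Grauman and Darrell (2007) extended the expected error bound to partial matchings by means of a directed distance between histograms, which we adopt.

Deterministic approximations spread each feature over several bins per level. Shirdhonkar and Jacobs (2008) use wavelets. Sherman (2017) routes mass through successively coarser lattices, averaging over random roundings. Andoni et al. (2020) concatenate the pyramids for all diagonal shifts and store the result in compressed form. These last two are the closest precedents for our upper bounds. Our routing framework follows Sherman's idea, and our *averaged pyramid* is a small variation on their constructions. The *marker pyramid* is new to our knowledge. It uses a word that cannot overlap itself, a device from synchronization codes (Gilbert, 1960).

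| Method | Bins per feature | Distortion | Guarantee |
|---|---|---|---|
| Pyramid match | $O(\log D)$ | $O(d\log D)$ | expected |
| Average of $T$ fixed pyramids | $O(T\log D)$ | at least $dD/(2T)$ | worst case |
| Averaged pyramid | $O(d\log D)$ | $O(d\log D)$ | worst case |
| Marker pyramid | $\log D+O(d\log D/\log\log D)$ | $O(d\log D)$ | worst case |

Table 1: Histogram approximations to the partial matching cost.

Naor and Schechtman (2007) showed that planar matching does not embed into $L_1$ with constant distortion. Gartland and Ostrovskii (2026) obtained the sharp planar bound, and Gartland et al. (2026) proved the sharp bound $\Omega(d\log D)$ for all $d\ge2$. These results allow arbitrarily many coordinates and do not show how the distortion grows when few may be nonzero. Sparsity lower bounds are known for Euclidean dimension reduction (Nelson and Nguyen, 2013), but we know of none for matching.

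At a single scale, the number $d+1$ is familiar from Lebesgue's covering theorem and its use in deterministic rounding (Vander Woude et al., 2022). Our bins need not be small cells or belong to any one scale. The task is to show that the obstruction still arises at every scale, and that the costs of all scales add up at a single feature.

## 3. Approach

We first define the class of methods under study. We then describe a general way to build histograms that never underestimate the matching cost, and give three instances of it.

### 3.1 Preliminaries

The feature space is $F=\{0,\dots,D-1\}^d$ with $D\ge2$. We write $|x-y|$ for the $L_1$ distance, and call two points *adjacent* if they are at distance 1. Logarithms are to base 2. Input sets are nonempty finite multisets of points of $F$. For $|X|\le|Y|$, the optimal partial matching cost is

$$\mathcal C(X,Y)=\min_\pi\sum_{x\in X}|x-\pi(x)|,$$

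where $\pi$ ranges over injections from $X$ to $Y$.

A *histogram map* $\Psi$ assigns to each set an arbitrary nonnegative, finitely supported vector, whose coordinates we call bins. It uses *$s$ bins per feature* if $\Psi(X)$ always has at most $s|X|$ nonzero entries. Its cost is the directed distance

$$\mathcal P(X,Y)=\sum_j\big(\Psi_j(X)-\Psi_j(Y)\big)_+ .$$

Equivalently, $\mathcal P(X,Y)=\mathcal I(X,X)-\mathcal I(X,Y)$, where $\mathcal I(X,Y)=\sum_j\min\{\Psi_j(X),\Psi_j(Y)\}$ is histogram intersection. This is a Mercer kernel, because $\min\{a,b\}=\int_0^\infty 1_{a>t}1_{b>t}\,dt$.

A random histogram map is an **$(A,\delta)$-scheme** if, for all $X,Y$ with $|X|\le|Y|$:

- (a) $\mathcal P(X,Y)\ge\mathcal C(X,Y)$ for every outcome;
- (b) $E[\mathcal P(X,Y)]\le dA\,\mathcal C(X,Y)$;
- (c) $\Pr[\mathcal P(X,Y)>dA\,\mathcal C(X,Y)]\le\delta$.

The bound on the number of bins must hold for every outcome.

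With $\delta=1$ these are the two guarantees of Grauman and Darrell, whose cost has the above form once coincident points are discarded, as in their proof. With $\delta=0$, almost every outcome is accurate on all of the countably many pairs, so we may take the scheme to be deterministic.

We identify $x$ with $\{x\}$ and put $\phi(x)=\Psi(\{x\})$. The map is *additive* if $\Psi(X)=\sum_{x\in X}\phi(x)$. For an additive map and any injection $\pi$, subadditivity of the positive part gives

$$\mathcal P(X,Y)\le\sum_{x\in X}\mathcal P(x,\pi(x)),\qquad \mathcal P(x,z)\le\mathcal P(x,y)+\mathcal P(y,z).\tag{1}$$

An expected or worst-case upper bound therefore needs to be checked only for adjacent points. Our constructions are additive, but our lower bounds for schemes do not assume this.

### 3.2 Partial Match Correspondences from Routes

Fix integers $B\ge2$ and $L\ge1$ with $B^L\ge D$, and a shift $\tau\in\{0,\dots,B^L-1\}^d$. A *route* for $x$ is a sequence $z_0,\dots,z_{L-1}\in\mathbb Z^d$, followed by a common root $z_L=*$, such that

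$$z_0=x+\tau,\qquad \|B^iz_i-(x+\tau)\|_\infty\le B^i\quad(0\le i<L).$$

Given a distribution over routes for each $x$, we define an additive map whose bins are the steps of the routes:

$$\phi_{(i,u,v)}(x)=w_i\Pr[z_i=u,\ z_{i+1}=v],\qquad w_i=4dB^{i+1}\quad(0\le i<L).\tag{2}$$

The randomness of the routes is averaged out in Eqn. 2. For a fixed $\tau$ the map is deterministic.

**Proposition 1**

Every map of the form (2) satisfies $\mathcal P(X,Y)\ge\mathcal C(X,Y)$ whenever $|X|\le|Y|$.

**Proof:**

Regard the bin $(i,u,v)$ as an upward arc from node $(i,u)$ to node $(i+1,v)$. Place node $(i,u)$ at $B^iu-\tau$, and the root at the origin. An arc used by a route then has length at most $d(B^i+B^{i+1})\le w_i/2$.

Put the signed flow $(\Psi_j(X)-\Psi_j(Y))/w_i$ on each arc $j$ of level $i$. The net outflow at the level-0 node located at $x$ is the multiplicity of $x$ in $X$ minus its multiplicity in $Y$. The net outflow is $|Y|-|X|\ge0$ at the root and zero elsewhere. All sinks are thus at level 0.

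Decompose the flow into cycles and source-to-sink paths that follow its direction, and keep the paths that start at level 0. Such a path moves between levels $i$ and $i+1$ equally often in each direction. Its length is therefore at most the sum of the weights $w_i$ of its upward steps.

The kept paths, together with the points common to $X$ and $Y$, give a fractional partial matching of cost at most $\mathcal P(X,Y)$. The bipartite matching polytope is integral, so $\mathcal C(X,Y)\le\mathcal P(X,Y)$. ∎

### 3.3 Three Pyramids

The **hard pyramid** takes $\tau$ uniformly at random and uses the single route $z_i=\lfloor(x+\tau)/B^i\rfloor$. Up to the choice of weights, this is the pyramid match with ratio $B$.

The **averaged pyramid** takes $\tau=0$ and $z_{i+1}=\lfloor(z_i+V_i\mathbf 1)/B\rfloor$. Here $\mathbf 1$ is the all-ones vector, and the $V_i$ are independent and uniform on $\{0,\dots,B-1\}$.

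The **marker pyramid** splits a vote only inside thin zones. A thin zone makes the votes change steeply, so we arrange that each unit step affects at most one of the split levels.

Fix an integer $q$ with $B^q\ge2L$. Write an integer $t\ge0$ in base $B$ as $\sum_l t_lB^l$. For $q\le i<L$, call $t$ *marked at level $i$* if

$$(t_{i-1},t_{i-2},\dots,t_{i-q})=(1,0,\dots,0).$$

This word cannot overlap itself. Hence the marks of $t$ are at least $q$ levels apart, and there are at most $L/q$ of them.

Let $E_i$ be the set of integers whose *lowest* mark is at level $i$. It has period $B^i$. Let $n_i$ be the number of its elements in one period. Given a mark at level $i$, any lower mark uses only the last $i-q$ digits, so a union bound gives

$$n_i\ge B^{i-q}(1-LB^{-q})\ge B^{i-q}/2.$$

For $0\le i<L$, define

$$g_i(t)=\begin{cases}\lfloor t/B^i\rfloor,& i<q,\\ |E_i\cap[0,t)|/n_i,& i\ge q.\end{cases}$$

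The route of $x$ has entries

$$(z_i)_a=\lfloor g_i(x_a+\tau_a)+U\rfloor,$$

where one uniform $U\in[0,1)$ is shared by all levels $i$ and coordinates $a$. This is a route, because $g_0(t)=t$ and $\lfloor t/B^i\rfloor\le g_i(t)\le\lfloor t/B^i\rfloor+1$.

## 4. Efficiency and Approximation Error Bounds

We now count the bins of each construction and bound its distortion. Condition (a) holds throughout by Proposition 1.

**Proposition 2**

The hard pyramid is a $(4BL,1)$-scheme with $L$ bins per feature. The averaged pyramid gives a $(4BL,0)$-scheme with $1+(L-1)(d+1)$ bins per feature.

**Proof:**

In the hard pyramid $z_i$ determines $z_{i+1}$, and adjacent points have different $z_i$ with probability $B^{-i}$. Their expected cost is at most $\sum_iw_iB^{-i}=4dBL$.

In the averaged pyramid, the law of $z_{i+1}$ given $z_i$ does not depend on $x$. The bins $(i,u,v)$ with the same $(i,u)$ are therefore proportional as functions of $x$. We merge them, which does not change $\mathcal P$.

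We have $z_i=\lfloor(x+\sigma_i\mathbf 1)/B^i\rfloor$, where $\sigma_i=\sum_{l<i}V_lB^l$ is uniform on $\{0,\dots,B^i-1\}$. As $\sigma_i$ increases, each coordinate of $z_i$ changes at most once. So $z_i$ takes at most $d+1$ values, and $z_0$ takes one. Under a common $\sigma_i$, adjacent points have different $z_i$ with probability $B^{-i}$. Their cost is again at most $4dBL$. ∎

**Proposition 3**

For every $\tau$, the marker pyramid is an $(18B^{q+1},0)$-scheme with at most $L+2dL/q$ bins per feature.

**Proof:**

Within each period, the integers marked at level $i$ form an interval, which contains that period's part of $E_i$. Thus $g_i(t)$ is an integer unless $t$ is marked at level $i$.

Let $\nu(x)\le dL/q$ be the total number of marks of the coordinates of $x+\tau$. As $U$ runs through $[0,1)$, at most $\nu(x)$ entries $(z_i)_a$ change, each at most once. Each change alters two steps of the route. Hence $\phi(x)$ has at most $L+2\nu(x)$ nonzero bins.

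Now let $x+\tau$ and $y+\tau$ differ in a single coordinate, with values $t$ and $t+1$. Under a common $U$, their routes differ at level $i$ with probability $\Delta_i=g_i(t+1)-g_i(t)$. For $i\ge q$ this is $1/n_i$ if $t\in E_i$ and zero otherwise. The sets $E_i$ are disjoint, so

$$\sum_iB^i\Delta_i\le\sum_{i<q}B^i+2B^q\le3B^q.$$

A difference at level $i$ affects steps of total weight at most $w_i+w_i/B\le6dB^{i+1}$. Therefore $\mathcal P(x,y)$ and $\mathcal P(y,x)$ are at most $18dB^{q+1}$. ∎

If a small failure probability is allowed, we can cap the number of votes.

**Proposition 4**

Let $M\ge3L$ be an integer with $16B^L(d/B^q)^M\le\delta\le1$. Then there is a $(19B^{q+1},\delta)$-scheme with $L+2M$ bins per feature.

**Proof:**

Take the marker pyramid with $\tau$ uniform. Call $x$ *heavy* if $\nu(x)>M$, and give each heavy point only its route for $U=0$. Every point now has at most $L+2M$ nonzero bins.

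The last $L$ digits of the coordinates of $x+\tau$ are independent and uniform. Any $M$ prescribed marks are either incompatible or use disjoint digits. So

$$\Pr[x\text{ is heavy}]\le\binom{dL}{M}B^{-qM}\le\Big(\frac{edL}{MB^q}\Big)^M\le\frac{\delta}{16B^L}.$$

If neither $x$ nor $y$ is heavy, their vectors are unchanged, and Proposition 3 bounds $\mathcal P(x,y)$. In every case $\mathcal P(x,y)\le\sum_iw_i\le8dB^L$.

An optimal matching has at most $\mathcal C=\mathcal C(X,Y)$ pairs of distinct points. Let $Z$ be $8dB^L$ times the number of these pairs that have a heavy endpoint. By Eqn. 1,

$$\mathcal P(X,Y)\le18dB^{q+1}\mathcal C+Z,\qquad E[Z]\le\delta d\,\mathcal C.$$

This gives (b), and Markov's inequality gives (c). ∎

## 5. Lower Bounds on the Number of Bins

Both lower bounds start from the robustness of partial matching to clutter. If $y\in Y$ then $\mathcal C(y,Y)=0$, so condition (b) forces $\phi(y)\le\Psi(Y)$ coordinatewise, almost surely. Together with (a), this shows that almost every outcome of any scheme satisfies

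$$\sum_j\Big(\phi_j(x)-\max_{y\in Y}\phi_j(y)\Big)_+\ \ge\ \min_{y\in Y}|x-y|\qquad\text{for all }x,Y.\tag{3}$$

For each bin $j$ we fix a *center* $c_j\in F$ at which $\phi_j$ is largest. Take $Y=\{y:|y-x|\ge r\}$ in Eqn. 3, assuming this set is nonempty. Only bins with $|x-c_j|<r$ contribute, so these bins have total value at least $r$ at $x$.

### 5.1 Guarantees in Expectation

**Proposition 5**

If $D>22$, every $(A,1)$-scheme with $s$ bins per feature satisfies

$$87A\ge s\Big((D/22)^{1/(2s)}-1\Big)^2.$$

Consequently, with $\lambda=\ln(D/22)$,

$$s\ge\frac{\lambda}{2\ln(1+174A/\lambda)}.\tag{4}$$

**Proof:**

Let $V(f)$ be the sum of $|f(x)-f(y)|$ over unordered adjacent pairs. There are at most $2dD^d$ ordered adjacent pairs. By (b), we can fix an outcome that satisfies Eqn. 3 and $\sum_jV(\phi_j)\le2d^2AD^d$.

Put $R=d(D/22-1)$. Every point of $F$ has a point at distance at least $d(D-1)/2\ge2R$ from it, so we may define

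$$\psi_j=\Big(\phi_j-\max_{|y-c_j|\ge2R}\phi_j(y)\Big)_+.$$

Let $N_j$ be the size of the support of $\psi_j$. Then $V(\psi_j)\le V(\phi_j)$ and $\sum_jN_j\le sD^d$.

If $|x-c_j|<r\le R$, the set $\{y:|y-x|\ge r\}$ contains every $y$ with $|y-c_j|\ge2R$. Eqn. 3 therefore gives

$$\sum_{j:\,|x-c_j|<r}\psi_j(x)\ge r\qquad(0\le r\le R).\tag{5}$$

We will estimate the quantity

$$G(x)=\sum_j\sqrt{\frac{\psi_j(x)}{d+|x-c_j|}}$$

from below at each point, and from above on average.

*The estimate from below.* Fix $x$, and list the bins with $\psi_j(x)>0$ and $|x-c_j|<R$ by increasing distance of their centers. Let the distances be $\rho_1\le\dots\le\rho_n$ and the values be $h_1,\dots,h_n$, where $n\le s$. Put $b_l=d+h_1+\dots+h_l$, so that $b_0=d$.

Eqn. 5 gives $b_{l-1}\ge d+\rho_l$ and $b_n\ge d+R=dD/22$. Hence

$$G(x)\ge\sum_{l=1}^n\sqrt{\frac{b_l}{b_{l-1}}-1}\ge\sum_{l=1}^n\left(\sqrt{\frac{b_l}{b_{l-1}}}-1\right)\ge s\Big((D/22)^{1/(2s)}-1\Big).\tag{6}$$

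The last step is the AM–GM inequality, after padding the list to length $s$ with ratios equal to 1.

*The estimate from above.* The unit cubes around the lattice points with $d+|x-c_j|\le u$ lie in an $L_1$ ball of radius $u$. There are therefore at most $(2u)^d/d!\le(2eu/d)^d$ such points. Two facts follow:

- the $l$th smallest value of $d+|x-c_j|$ over $x\in F$ is at least $dl^{1/d}/(2e)$;
- $N_j\le(2eD/11)^d\le(D/2)^d$.

Let $S\subseteq F$ be nonempty with $|S|\le(D/2)^d$. The inequality of Loomis and Whitney (1949) says that the sizes of the projections of $S$ along the $d$ axes have product at least $|S|^{d-1}$. By AM–GM, $S$ meets at least $d|S|^{1-1/d}$ axis-parallel lines of $F$. At most $d|S|/D\le\frac d2|S|^{1-1/d}$ of these lie wholly in $S$. So at least $\frac d2|S|^{1-1/d}$ adjacent pairs have exactly one endpoint in $S$.

Apply this to the level sets of $\psi_j$, with $p=d/(d-1)$, or $p=\infty$ if $d=1$:

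$$\|\psi_j\|_p\le\int_0^\infty\|1_{\{\psi_j>t\}}\|_p\,dt\le\frac2dV(\psi_j).$$

We also have $\sum_{l\le N}l^{-1/(d+1)}\le2N^{d/(d+1)}$. Hölder's inequality with exponents $2p$ and $2d/(d+1)$ now gives

$$\sum_x\sqrt{\frac{\psi_j(x)}{d+|x-c_j|}}\le\|\psi_j\|_p^{1/2}\left(\sum_{l=1}^{N_j}\Big(\frac{2e}{d\,l^{1/d}}\Big)^{\frac d{d+1}}\right)^{\frac{d+1}{2d}}\le\frac{4\sqrt e}{d}\sqrt{N_jV(\psi_j)}.$$

Summing over $j$ and using Cauchy–Schwarz yields $\sum_xG(x)\le D^d\sqrt{32e\,sA}$. Since $32e<87$, comparison with Eqn. 6 proves the first claim.

For the second, put $t=\lambda/(2s)$. Then $87A\ge s(e^t-1)^2\ge st(e^t-1)=\frac\lambda2(e^t-1)$, which rearranges to Eqn. 4. ∎

### 5.2 Guarantees in the Worst Case

The next argument uses only the following property, which also makes sense for votes of either sign. A vector-valued map $\phi$ on $\{0,\dots,D-1\}^k$ is **$s$-resolving** if, for every $1\le r\le D$, every set $J$ of at most $s$ bins, and every $s+2$ points at pairwise distance at least $r$, one of the points satisfies

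$$\sum_{j\notin J}|\phi_j(x)|\ge r/2.$$

**Proposition 6**

Each of the following conditions implies that $\phi$ is $s$-resolving for every $s$.

1. The map $\phi$ is nonnegative and satisfies Eqn. 3.
2. $\big\|\sum_{x\in X}\phi(x)-\sum_{y\in Y}\phi(y)\big\|_1\ge\mathcal C(X,Y)$ whenever $|X|=|Y|$.

**Proof:**

In the first case, choose for each $j\in J$ one of the $s+2$ points at which $\phi_j$ is largest. Let $x$ be a point that was not chosen, and let $Y$ consist of the other $s+1$ points. The bins in $J$ contribute nothing to Eqn. 3, so $\sum_{j\notin J}\phi_j(x)\ge r$.

In the second case, let $\mu$ be an integer vector on the $s+2$ points with sum zero. Its positive and negative parts are equal-sized multisets, so

$$\Big\|\sum_x\mu(x)\phi(x)\Big\|_1\ge\frac r2\|\mu\|_1.$$

By scaling and continuity, this holds for every real $\mu$ with sum zero. Some nonzero such $\mu$ has $\sum_x\mu(x)\phi_j(x)=0$ for all $j\in J$, since there are at most $s+1$ equations in total. For this $\mu$, the left side is at most $\|\mu\|_1\max_x\sum_{j\notin J}|\phi_j(x)|$. ∎

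We use the $k$-dimensional Hex theorem (Gale, 1979). A *king move* is a step of $L_\infty$ length 1. The theorem implies that if the points of a $k$-dimensional lattice cube are colored with $1,\dots,k$, then for some $i$ a path of king moves through points of color $i$ joins the two faces perpendicular to axis $i$.

**Proposition 7**

Let $\phi$ be $s$-resolving on $\{0,\dots,D-1\}^k$, with at most $s$ nonzero bins at each point, where $s,k\ge1$. Suppose that every $\phi_j$ changes by at most $\alpha\ge1$ between adjacent points. Then

$$D<(s+2)\,\Lambda^{\lceil s/(k+1)\rceil},\qquad\text{where }\Lambda=\lceil7\alpha k^2\rceil(s+2)^3.$$

**Proof:**

The *size* of a cube is its number of lattice points per side. The main step is the following.

*Claim.* Let $Q$ be a cube of size $\Lambda N$, for an integer $N\ge1$, and let $J$ be a set of bins that vanish nowhere on $Q$. Then $Q$ has a subcube of size $N$ on which $k+1$ further bins vanish nowhere.

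Put $\beta=\alpha k$, so that a king move changes each bin by at most $\beta$. Let $a_1(x)\ge a_2(x)\ge\cdots$ be the values $|\phi_j(x)|$ for $j\notin J$, padded with zeros. If $a_{k+1}(x)\ge\beta N$ at some $x\in Q$, any subcube of size $N$ containing $x$ proves the claim. Suppose, for a contradiction, that $a_{k+1}<\beta N$ throughout $Q$.

Color $x\in Q$ with the largest $i\in\{1,\dots,k\}$ for which $a_i(x)-a_{i+1}(x)>2\beta$, or with 0 if there is none. If $x$ has color $i$, let $I(x)$ consist of the $i$ bins outside $J$ of largest magnitude. This coloring has two properties.

First, if $x$ and $y$ have the same color and are a king move apart, then $I(x)=I(y)$. The reason is that a gap larger than $2\beta$ cannot close in one move.

Second, put $h=\beta(N+2k)$ and $r=\lceil2sh\rceil$. Then $r\le7s\alpha k^2N$, so $(s+2)^2r\le\Lambda N\le D$. We assert that

$$\text{no }s+2\text{ points of }Q\text{ at pairwise distance at least }r\text{ have the same }I(x).\tag{7}$$

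Indeed, the bins of $J\cup I(x)$ are all nonzero at $x$, so there are at most $s$ of them. If $x$ has color $i$, every other bin has magnitude at most

$$a_{i+1}(x)\le a_{k+1}(x)+2\beta(k-i)<h.$$

The other bins thus have total magnitude less than $sh\le r/2$, and Eqn. 7 follows from the resolving property.

Since $\Lambda N\ge(s+2)^2r$, we can place $s+2$ subcubes of size $(s+1)r+1$ along one edge of $Q$, at pairwise distance at least $r$. Points of color 0 have $I(x)=\emptyset$, so by Eqn. 7 one of these subcubes contains no such point.

By the Hex theorem, a monochromatic path joins two opposite faces of this subcube. The set $I(x)$ is constant along the path. One coordinate takes $(s+1)r+1$ consecutive values on it, so the path contains $s+2$ points at pairwise distance at least $r$. This contradicts Eqn. 7 and proves the claim.

Now let $t=\lceil s/(k+1)\rceil$ and suppose that $D\ge(s+2)\Lambda^t$. Apply the claim $t$ times, starting from $J=\emptyset$. We obtain a cube of size $s+2$ on which a set $J$ of $(k+1)t\ge s$ bins vanishes nowhere. By sparsity, $|J|=s$ and every other bin is zero on this cube. Any $s+2$ of its points then violate the resolving property with $r=1$. ∎

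Proposition 7 finds a single feature with many votes. One might hope that a large set could economize by sharing bins among its features. The same bound persists, however, as long as $F$ has room to spread the features out.

**Proposition 8**

Let $\Psi$ be a deterministic $(A,0)$-scheme and let $s\ge1$. Put $N=(s+2)\Lambda^{\lceil s/(d+1)\rceil}$, with $\Lambda$ as above for $k=d$ and $\alpha=dA$. If $F$ contains $m$ disjoint cubes of size $3N$, then some set of $m$ features has more than $sm$ nonzero bins.

**Proof:**

For each of the $m$ cubes, keep only the bins centered in it, and restrict them to its central cube of size $N$.

This restricted map is $s$-resolving. Among $s+2$ points at pairwise distance at least $r$, where $r\le N$, some point $x$ is at distance at least $r/2$ from the centers of all bins in $J$. By the remark after Eqn. 3, the bins centered at distance less than $r/2$ from $x$ have total value at least $r/2$ at $x$. These bins were kept, and they lie outside $J$.

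By Proposition 7, some point of the central cube has more than $s$ nonzero kept bins. Let $X$ contain one such point from each cube. Different cubes keep different bins, and $\Psi(X)\ge\phi(x)$ for every $x\in X$. ∎

## 6. Optimal Trade-offs

We now combine the upper and lower bounds.

**Proposition 9**

There is an absolute constant $K$ such that the following holds. If $K\log D\le A\le D^{1/20}$, $d\le\sqrt A$ and $0\le\delta\le1$, then the least number of bins per feature of an $(A,\delta)$-scheme is

$$\Theta\left(\frac{\log D}{\log(A/\log D)}+\frac{\min\{\log(1/\delta),\ d\log D\}}{\log A}\right).$$

The implied constants are absolute, and $\log(1/0)=\infty$.

**Proof:**

Write $\ell=\log D$, and take $K$ sufficiently large.

*Upper bound.* Let $B=\lfloor(A/\ell)^{1/16}\rfloor\ge2$ and $L=\lceil\ell/\log B\rceil$. Then

$$B^L\le D^2,\qquad L\le2\ell,\qquad L=O\big(\ell/\log(A/\ell)\big).$$

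Let $q$ be the largest integer with $19B^{q+1}\le A$. Then

$$B^q>\frac{A}{19B^2}\ge\frac{A^{7/8}\ell^{1/8}}{19}\ge\max\{2L,\ A^{3/4}\}.$$

It follows that $L/q=O(\ell/\log A)$. So Proposition 3 gives an $(A,0)$-scheme with $O(L+d\ell/\log A)$ bins.

If $\delta>0$, we also use $d/B^q\le A^{-1/4}$. Proposition 4 then applies with

$$M=3L+\lceil4\log(16D^2/\delta)/\log A\rceil,$$

and gives $O(L+\log(1/\delta)/\log A)$ bins. We take the better of the two schemes.

*Lower bound.* Let an $(A,\delta)$-scheme use $s$ bins per feature. Eqn. 4 gives the first term. For the second, put

$$k=\min\{d,\ \lfloor\log(1/\delta)/(2\ell)\rfloor\}.$$

If $k=0$, the second term is at most twice the first. If $s\ge d\ell$, the second term is at most $s$. So assume that $k\ge1$ and $s<d\ell$.

A $k$-dimensional face of $F$ has fewer than $2kD^k\le D^{2k}\le1/\delta$ ordered adjacent pairs. By (c) and a union bound, some outcome satisfies Eqn. 3 and has $\mathcal P(x,y)\le dA$ on all these pairs. Propositions 6 and 7 apply to this face with $\alpha=dA$.

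We have $s+2\le A^{3/2}$ and $\Lambda\le8d^3A\cdot A^{9/2}\le A^8$. Hence $D<A^{2+8\lceil s/(k+1)\rceil}$. Since $\ell/\log A\ge20$,

$$\frac{s}{k+1}>\frac{\ell/\log A-10}{8}\ge\frac{\ell}{16\log A}.$$

Finally, $(k+1)\ell\ge\frac12\min\{\log(1/\delta),\,d\ell\}$. ∎

**Proposition 10**

For all $d\ge1$ and $D\ge2$, with $L=\lceil\log D\rceil$, there is a deterministic scheme with distortion at most $144\,dL$ and at most $L+2dL/\log(2L)$ bins per feature.

Conversely, let $D\to\infty$ and $A=O(\log D)$. Every $(A,1)$-scheme needs $\Omega(\log D)$ bins per feature. If also $d\le(\log D)^{O(1)}$, every $(A,0)$-scheme needs $\Omega(\log D+d\log D/\log\log D)$.

**Proof:**

For the construction, use Proposition 3 with $B=2$ and $q=\lceil\log(2L)\rceil$, so that $2^q<4L$.

The bound $\Omega(\log D)$ follows from Eqn. 4. For the last claim we may assume $s\le d\log D$. Apply Propositions 6 and 7 with $k=d$ and $\alpha=dA$. Both $s+2$ and $\Lambda$ are at most $(\log D)^{O(1)}$, so $\lceil s/(d+1)\rceil=\Omega(\log D/\log\log D)$. ∎

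In fixed dimension, then, the worst-case guarantee costs only a $1+o(1)$ factor in bins over the original pyramid, and a constant factor in distortion. The situation is different when bins are scarce.

**Proposition 11**

Fix $d,s\ge1$ and let $D\to\infty$. With $s$ bins per feature, the least distortion is $\Theta(D^{1/s})$ for $\delta=1$ and $\Theta(D^{1/\lceil s/(d+1)\rceil})$ for $\delta=0$.

The latter is also the order of the least $\alpha$ for which a real vector-valued map $\phi$, with at most $s$ nonzero entries at each point, can satisfy

$$\mathcal C(X,Y)\le\Big\|\sum_{x\in X}\phi(x)-\sum_{y\in Y}\phi(y)\Big\|_1\le\alpha\,\mathcal C(X,Y)\qquad\text{whenever }|X|=|Y|.$$

The implied constants depend on $d$ and $s$.

**Proof:**

For the upper bounds, use Proposition 2 with $B=\lceil D^{1/L}\rceil$. Take $L=s$ for the hard pyramid. Take $L=\lceil s/(d+1)\rceil$ for the averaged pyramid, so that $1+(L-1)(d+1)\le s$. For equal-sized sets the $L_1$ distance is $\mathcal P(X,Y)+\mathcal P(Y,X)$, which gives the last upper bound.

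The lower bound for $\delta=1$ is Proposition 5. The other two follow from Proposition 7 with $k=d$, using the two cases of Proposition 6. ∎

## 7. Conclusions

We have bounded how far the sparsity of the pyramid match can be improved. For its expected error bound, the original pyramid uses an optimal number of bins up to a constant factor. Averaging the costs of shifted pyramids is an expensive way to make that bound reliable. Splitting votes inside marked zones does so with the optimal order of bins, in the ranges of Propositions 9 and 10.

Our results concern the matching cost and count nonzero bins. They do not address the inverse-distance similarity, or algorithms that compare sets by other means. Two cases remain open: the tight bin count when $d$ is superpolynomial in $A$, and the exact exponent for fixed $s$ when $\delta=D^{-\kappa}$ with $0<\kappa<d$.
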